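# Adversarial Sign-Corrupted Regression with an Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial sign-corrupted isotonic (ASCI) regression, a monotone signal is observed in additive noise, and an adversary who sees all responses then chooses their signs. Shrotriya and Neykov (2022) obtained the rate $n^{-2/3}$ for Gaussian noise and signals above a known positive floor, and asked whether these two assumptions can be relaxed. We remove both. The noise law is unknown, possibly asymmetric, and has mean zero and a bounded $p$-th moment, $1<p\le4$. We show that a positive signal is identifiable under every centered noise law exactly when it takes at least four values. For signals with enough separated values, the minimax rate is $n^{-2/3}+n^{-2(p-1)/(p+2)}$ with a floor and $n^{-2(p-1)/(3p)}$ without one. In particular, with a floor the classical rate survives if and only if $p\ge5/2$. Both rates are attained in $O(n^{3/2})$ operations. Finally, for positive signals we replace monotonicity by an arbitrary constraint set, and bound the risk by that of the uncorrupted Gaussian sequence model plus the same heavy-tail term.

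## 1 Introduction

Isotonic regression estimates a nondecreasing vector $\mu$ from responses $\mu_i+\varepsilon_i$, $i\in[n]$. One of its attractions is that the noise law need not be known. For bounded signals, the least squares fit has mean squared error $O(n^{-2/3})$ whenever the errors are independent, centered and of bounded variance. It is computed by the pool adjacent violators algorithm (PAVA).

Shrotriya and Neykov (2022) asked what survives when an adversary controls the signs of the responses. Their estimator, ASCIFIT, inverts the mean of the folded normal distribution, so it depends on the Gaussian law in an essential way. We study their problem when the law is unknown.

### 1.1 ASCI regression with unknown noise

Fix $p\in(1,4]$, $\sigma>0$, $0<\eta<V$ and $\Delta>0$. Let $\mathcal P_p$ be the set of laws with $\mathbf E\varepsilon=0$ and $\mathbf E|\varepsilon|^p\le\sigma^p$.

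**Definition 1 (Sign-corrupted regression).** We observe
$$R_i=\xi_i(\mu_i+\varepsilon_i),\qquad i\in[n],$$
where the $\varepsilon_i$ are i.i.d. with an unknown law $P\in\mathcal P_p$. The signs $\xi_i\in\{-1,1\}$ may depend arbitrarily on $\mu$, $P$ and all the errors.

The adversary cannot alter $T_i:=|R_i|=|\mu_i+\varepsilon_i|$, and it can arrange that $R_i=T_i$. In the worst case, therefore, the data are exactly $T_1,\dots,T_n$.

**Definition 2 (Levels).** A vector $\mu$ *has $k$ levels* if there are sets $I_1,\dots,I_k\subseteq[n]$, each of size at least $\Delta n$, such that $\min_{I_{j+1}}\mu\ge\max_{I_j}\mu+\Delta$ for all $j<k$.

For monotone $\mu$ the sets can be taken to be intervals. The condition is mild. If $\mu_i=f(i/n)$ with $f$ continuous and nonconstant, then for each $k$ it holds for some $\Delta>0$ and all large $n$.

We consider the classes
$$\mathcal M_\eta:=\{\mu\in[\eta,V]^n:\ \mu\text{ is nondecreasing and has four levels}\},$$
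$$\mathcal M_\pm:=\{\mu\in[-V,V]^n:\ \mu\text{ is nondecreasing and has nine levels}\}.$$
With $\|v\|^2:=n^{-1}\sum_iv_i^2$, the minimax risk over a set $K$ is
$$\mathfrak R(K):=\inf_{\hat\mu}\ \sup_{\mu\in K,\ P\in\mathcal P_p,\ \xi}\ \mathbf E\big\|\hat\mu-|\mu|\big\|^2 .$$
For nonnegative signals the target $|\mu|$ is the signal itself. In general, symmetric noise can make the signs of $\mu$ unrecoverable.

### 1.2 Two instructive special cases

**Example 3 (Constant signals).** Take $\mu_i=2$ and $\varepsilon_i=0$. Alternatively, take $\mu_i=1$, and let $\varepsilon_i$ equal $1$ with probability $3/4$ and $-3$ otherwise. Both noise laws are bounded and centered, and both give $T_i=2$. Some variation in the signal is therefore necessary.

**Example 4 (A mixture of regressions).** If the signs are independent fair coins, then $R_i$ follows a mixture of two regressions. The components have equal weights, means $\pm\mu_i$, and unknown error laws that are reflections of each other. They may overlap heavily.

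### 1.3 Motivation and focus

> **Core question:** Can a signal be recovered from sign-corrupted responses when the noise law is unknown, and what is the exact price of losing the signs?

There are three obstacles.

**Challenge I (Unknown link).** The map $\mu_i\mapsto\mathbf ET_i$ depends on the whole law $P$. We have no noise samples from which to learn it.

**Challenge II (Confounded tails).** A very large $T_i$ hardly reveals which tail of $P$ produced it. This makes the constraint $\mathbf E\varepsilon=0$ difficult to use.

**Challenge III (Degeneracy at zero).** Near zero the signal must be recovered through a square root. Nuisance parameters may then be needed to accuracy $n^{-1/2}$, while the PAVA has accuracy only $n^{-1/3}$.

### 1.4 Prior and related work

**Sign corruption.** The closest work is Shrotriya and Neykov (2022). We keep their overall plan of applying the PAVA to an even transform, fitting a nuisance parameter, and inverting. Their concluding section poses the two problems addressed here: sub-Gaussian errors, and removal of the floor, for which they suggest a unimodal fit. We know of no earlier minimax result for their model with an unknown noise law.

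**Mixtures with unknown errors.** Without covariates, Bordes et al. (2006) and Hunter et al. (2007) identify two-component location mixtures under symmetry and unequal weights. The main results of Aragam and Yang (2023) give uniform consistency for mixed regression, assuming a common error density, unequal weights and a point of separation.

Kitamura and Laage (2018) identify mixtures of regressions from variation in a covariate, and construct an estimator with a polynomial rate. The proof of their Lemma 3.3 takes increments from a transform and then absolute levels from second moments. Our Steps II and III divide the work in the same way. That lemma needs a continuous covariate and everywhere finite moment generating functions. Their second criterion needs the two characteristic functions to decay at different rates, whereas in Example 4 they have equal modulus.

**Constrained and robust estimation.** Without corruption, see Zhang (2002) and Bellec and Tsybakov (2015) for isotonic rates, and Baraud and Maillard (2025) for heavy tails. Neykov (2023) characterizes the Gaussian minimax risk over bounded convex sets. Prasadan and Neykov (2024) and Li and Neykov (2026) allow an adversary to replace a minority of the data. Our adversary may act on every observation.

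We also borrow three techniques: estimation on nets (Le Cam, 1973; Birgé, 1983), fitting through partial sums of residuals (Davies and Kovac, 2001), and multiscale envelopes (Dümbgen and Spokoiny, 2001; Dümbgen, 2003).

### 1.5 Main contributions

**Theorem 5 (Minimax rates).** *If $\Delta\le\min(1,V-\eta)/20$, then*
$$\mathfrak R(\mathcal M_\eta)\asymp n^{-2/3}+n^{-\frac{2(p-1)}{p+2}},\qquad\quad\mathfrak R(\mathcal M_\pm)\asymp n^{-\frac{2(p-1)}{3p}}.$$
*Both rates are attained in $O(n^{3/2})$ operations. The rates for $p=4$ also hold over every subclass of $\mathcal P_4$ that contains a fixed nondegenerate Gaussian law.*

| Unknown noise law | No corruption | Corruption, with floor | Corruption, no floor |
|---|---|---|---|
| Bounded variance | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-1/3}$ |
| Bounded moment of order $5/2$ | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-2/5}$ |
| Bounded fourth moment, or sub-Gaussian | $n^{-2/3}$ | $n^{-2/3}$ | $n^{-1/2}$ |

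Two further results do not involve monotonicity.

- **Arbitrary constraints.** For every $K\subseteq[\eta,V]^n$, members of $K$ with four levels can be estimated with the Gaussian minimax risk of $K$, at a constant noise level, plus $n^{-2(p-1)/(p+2)}+n^{-1}\log n$ (Theorem 10). This is sharp for a broad class of star-shaped sets (Corollary 13).
- **Exact identifiability threshold.** Four distinct positive signal values determine both the signal and the noise law. Every positive signal with at most three values is unidentifiable under some centered noise law (Theorem 14).

### 1.6 Organization of the paper

Section 2 defines the estimator. Sections 3 and 4 give upper and lower bounds, and Section 5 concludes. The proofs are in the appendix.

### 1.7 Notation

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(p,\sigma,\eta,V,\Delta)$ and the fixed choices of $s$ and $g$ below. Risk bounds hold for $n$ larger than such a constant. Functions act on vectors coordinatewise, and $\mathrm i=\sqrt{-1}$. We also use the partial sum norm
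$$\|v\|_*:=\max_{j\le n}\Big|\frac1n\sum_{i\le j}v_i\Big|.$$

## 2 COSFIT: A three-step estimation procedure

We use two cosine transforms of the data. Their means depend on $P$ through only four numbers. Fix $s>0$ such that
$$s\le\pi/(8V),\qquad 8(2\sigma s)^{p\wedge2}\le s\eta .$$
This is possible because $p>1$. Let $\phi$ be the characteristic function of $P$. Using the principal argument, define real numbers $\rho,c,A,B$ by
$$\phi(s)=\rho e^{\mathrm isc},\qquad A-\mathrm iB=\phi(2s)e^{-2\mathrm isc}.$$
Put $Y:=[\eta/2,2V]$ and $\Theta:=[\frac12,1]\times[-1,1]^2$. For $\vartheta=(\rho,A,B)\in\Theta$ and $y\in Y$, define
$$a_\vartheta(y):=\rho\cos(sy),\qquad b_\vartheta(y):=A\cos(2sy)+B\sin(2sy).$$

**Lemma 6 (Two cosine moments).** *Every $P\in\mathcal P_p$ satisfies*
$$\rho\ge\tfrac12,\qquad A\ge\tfrac12,\qquad|c|\le\eta/2.\tag{1}$$
*Let $Z_i:=\cos(sT_i)$ and $Z_i':=\cos(2sT_i)$. If $\mu\in[\eta,V]^n$, then $y_i:=\mu_i+c$ lies in $Y$, and*
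$$\mathbf EZ=a_\vartheta(y),\qquad\mathbf EZ'=b_\vartheta(y).$$

We also need a smoothly truncated square. Fix an even $C^4$ function $g\ge0$ that equals $t^2$ for $|t|\le1$ and is constant for $|t|\ge2$. For $L\ge1$, set
$$g_L(t):=L^2g(t/L),\qquad W_i:=g_L(T_i),\qquad F(t):=\mathbf E\,g_L(t+\varepsilon).$$

> **COSFIT**
>
> **Step I (PAVA).** Let $\hat a$ be the nonincreasing least squares fit to $Z$. For $r\in[\frac12,1]$, let $y_i^r$ minimize $|r\cos(st)-\hat a_i|$ over $t\in Y$.
>
> **Step II (Matching the second harmonic).** Minimize
> $$\|Z-a_{\vartheta'}(y^r)\|_*+\|Z'-b_{\vartheta'}(y^r)\|_*$$
> over $\vartheta'=(r,A',B')\in\Theta$, with $r$ in a grid of mesh $n^{-1/2}$. Call the selected grid point $\hat\rho$, and put $\hat y:=y^{\hat\rho}$.
>
> **Step III (Recentering).** Let $\hat\pi$ minimize $\|W-\pi(\hat y)\|_*$ over polynomials $\pi$ of degree at most three. Put $\hat c:=-\hat\pi'(0)/2$. Return $\hat\mu:=\hat y-\hat c$, clipped to $[\eta,V]$.

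For each $r$, Step II is a linear program with $O(n)$ constraints and a fixed number of variables, and so is Step III. Each takes $O(n)$ arithmetic operations (Megiddo, 1984). The total cost is $O(n^{3/2})$, and $\Delta$ need not be known.

### 2.1 Intuition for the three steps

**Step I** estimates $\rho\cos(sy)$. If $\rho$ were known, inversion would give the signal up to the shift $c$.

**Step II** determines $\rho$. A wrong value of $r$ distorts $y$ nonlinearly, and no choice of $A',B'$ can compensate at four distinct points. The next proposition makes this quantitative. Its bounds are linear, which is why no rate is lost.

**Proposition 7 (Stability).** *Let $y,y'\in Y^n$ and $\vartheta,\vartheta'\in\Theta$. Suppose that $y$ has four levels and $A\ge\frac12$. Write $a=a_\vartheta(y)$, $b=b_\vartheta(y)$, $a'=a_{\vartheta'}(y')$ and $b'=b_{\vartheta'}(y')$. Then*
$$|\rho-\rho'|+\|y-y'\|\lesssim\|a-a'\|+\|b-b'\|.\tag{2}$$
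*If $y$ and $y'$ are nondecreasing, then also*
$$|\rho-\rho'|+\|y-y'\|_*\lesssim\|a-a'\|_*+\|b-b'\|_*.\tag{3}$$

**Step III** uses $\mathbf E\varepsilon=0$. Up to a constant, $\mathbf EW_i=F(y_i-c)$ is close to $(y_i-c)^2$, so its slope at the origin is close to $-2c$. Truncation gives bias $L^{1-p}$ and variance $L^{4-p}/n$.

## 3 Analysis of COSFIT: Upper bounds

We first show that the signal can be estimated at the classical rate up to the shift $c$.

**Theorem 8 ($\hat y$ is close to $\mu+c$).** *Let $\mu\in\mathcal M_\eta$, and let $P$ be any law satisfying (1). Then*
$$\mathbf E(\hat\rho-\rho)^2+\mathbf E\|\hat y-y\|_*^2\lesssim n^{-1},\qquad\mathbf E\|\hat y-y\|^2\lesssim n^{-2/3}.$$

No moments are needed here. Every symmetric law satisfies (1) with $c=0$ once $s$ is small enough. Thus $\hat y$ estimates $\mu$ at the rate $n^{-2/3}$ even under Cauchy noise. For asymmetric noise we need Step III.

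**Theorem 9 ($\hat\mu$ is close to $\mu$).** *Take $L=n^{1/(p+2)}$. For all $\mu\in\mathcal M_\eta$ and $P\in\mathcal P_p$,*
$$\mathbf E\|\hat\mu-\mu\|^2\lesssim n^{-2/3}+n^{-\frac{2(p-1)}{p+2}}.$$

### 3.1 Arbitrary constraints

Let $\mathfrak G(K,\tau)$ be the minimax risk under $\|\cdot\|^2$ for estimating $\mu\in K$ from an uncorrupted observation with law $\mathcal N(\mu,\tau^2I_n)$.

**Theorem 10 (Comparison with the Gaussian model).** *There is a constant $\tau_0$ with the following property. For every nonempty $K\subseteq[\eta,V]^n$, some estimator satisfies*
$$\mathbf E\|\hat\mu-\mu\|^2\lesssim\mathfrak G(K,\tau_0)+n^{-\frac{2(p-1)}{p+2}}+\frac{\log n}{n}$$
*for all $P\in\mathcal P_p$ and all $\mu\in K$ with four levels. No constant depends on $K$.*

The proof fits the two cosine moments on a net and applies (2).

### 3.2 Removing the floor

For $\mu\in\mathcal M_\pm$, the sequence $\mathbf EW_i=F(\mu_i)$ first decreases and then increases. Its height above the minimum of $F$ is approximately $\mu_i^2$. We learn that minimum from a part of the signal that is away from zero. Set
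$$L=n^{1/(3p)},\qquad\kappa:=L^{2-2p}=n^{-\frac{2(p-1)}{3p}},\qquad d:=\Delta^2/5.$$

1. **Find a staircase.** Split $[n]$ into consecutive blocks of length $\lfloor\Delta n/8\rfloor$, ignoring any remainder. Consider five disjoint triples of consecutive blocks, listed from left to right or from right to left. Call them a *staircase* if every block average of $W$ in each triple exceeds every block average in the preceding triple by at least $3d$. Select any staircase.

2. **Estimate the minimum.** Concatenate the middle blocks of its last four triples, reading the indices in the direction of the staircase. Run COSFIT on these observations, with floor $\sqrt d$ and the present $L$. Put $\hat v:=\min_{|t|\le V}\hat\pi(t)$. If there is no staircase, put $\hat v:=0$.

3. **Fit an envelope.** A dyadic interval is a set $I=\{(k-1)l+1,\dots,kl\}\subseteq[n]$ with $l\in\{1,2,4,\dots\}$. Define
$$\hat m_I:=\frac1l\sum_{i\in I}\big(W_i\wedge\kappa\sqrt{nl}\big),\qquad w(l):=3\kappa\sqrt{n/l}\,\log(en/l),$$
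$$U_i:=\max\Big\{\min_{I\subseteq[1,i]}\big(\hat m_I+w(|I|)\big),\ \min_{I\subseteq[i,n]}\big(\hat m_I+w(|I|)\big)\Big\},$$
where the minima are over dyadic intervals. Return $\hat\mu_i:=V\wedge\sqrt{(U_i-\hat v)_+}$.

Apart from the call to COSFIT, this takes $O(n\log n)$ operations.

**Theorem 11 (No floor).** *For all $\mu\in\mathcal M_\pm$ and $P\in\mathcal P_p$, this estimator satisfies*
$$\mathbf E\big\|\hat\mu-|\mu|\big\|^2\lesssim n^{-\frac{2(p-1)}{3p}}.$$

## 4 Lower bounds

Both heavy-tail exponents come from noise with a rare, wide component far from the origin. This component moves the mean, but the absolute values say very little about which side it lies on. Say that $K$ *allows shifts* if it contains $\{\mu^0+t\mathbf 1:|t|\le\Delta\}$ for some $\mu^0$.

**Proposition 12 (Minimax lower bounds).** *In (b) and (c), assume $\Delta\le\min(1,V-\eta)/20$.*

*(a) If $K\subseteq[\eta,V]^n$ allows shifts, then $\mathfrak R(K)\gtrsim n^{-2(p-1)/(p+2)}$.*

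*(b) $\mathfrak R(\mathcal M_\pm)\gtrsim n^{-2(p-1)/(3p)}$. This holds even if the signal is nonnegative and the noise law is revealed.*

*(c) Under any fixed nondegenerate centered Gaussian noise law, the minimax risks over $\mathcal M_\eta$ and $\mathcal M_\pm$ are at least of order $n^{-2/3}$ and $n^{-1/2}$, respectively.*

Together with Theorems 9 and 11, this gives Theorem 5. It also shows that Theorem 10 is sharp.

**Corollary 13 (The price of the signs).** *Let $p<4$. Suppose that $K\subseteq[\eta,V]^n$ is star-shaped, allows shifts, and consists of signals with four levels. Then*
$$\mathfrak R(K)\asymp\mathfrak G(K,1)+n^{-\frac{2(p-1)}{p+2}}.$$

For such sets, a Gaussian rate $n^{-\alpha}$ with $\alpha<1$ is retained exactly when $p\ge(2+2\alpha)/(2-\alpha)$. For example, the rate $n^{-4/5}$ requires three moments.

Finally, four levels cannot in general be replaced by three.

**Theorem 14 (Identifiability threshold).** *Let $\mu\in(0,\infty)^n$.*

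*(a) Suppose that $\mu$ takes at least four values. Let $\mu'\in(0,\infty)^n$, and let $P,P'$ have mean zero. If $(\mu,P)$ and $(\mu',P')$ give the same law of $T$, then $\mu=\mu'$ and $P=P'$.*

*(b) Suppose that $\mu$ takes at most three values. For any $t>0$, put $\mu'_i:=\sqrt{\mu_i^2+t}$. There are mean-zero laws $P,P'$ with exponential tails such that $(\mu,P)$ and $(\mu',P')$ give the same law of $T$. These laws depend only on $t$ and the set of values of $\mu$.*

## 5 Conclusion

Variation in the signal can substitute for knowledge of the noise law. With a floor, two bounded transforms recover the signal up to a shift at the uncorrupted rate. Only the shift is sensitive to heavy tails.

Several questions remain. We have not optimized the dependence on $\Delta$, or the number nine in the definition of $\mathcal M_\pm$. Our estimators use $p$ and $\sigma$, and adaptive versions would be useful. The estimator of Theorem 10 is not computationally efficient in general.

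## References

Aragam, B. and Yang, R. (2023). Uniform consistency in nonparametric mixture models. *Ann. Statist.* 51.

Baraud, Y. and Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.

Bellec, P. C. and Tsybakov, A. B. (2015). Sharp oracle bounds for monotone and convex regression through aggregation. *J. Mach. Learn. Res.* 16.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Bordes, L., Mottelet, S. and Vandekerkhove, P. (2006). Semiparametric estimation of a two-component mixture model. *Ann. Statist.* 34.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Ann. Statist.* 23.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* 29.

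Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.

Hunter, D. R., Wang, S. and Hettmansperger, T. P. (2007). Inference for mixtures of symmetric distributions. *Ann. Statist.* 35.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Megiddo, N. (1984). Linear programming in linear time when the dimension is fixed. *J. ACM* 31.

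Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.

Prasadan, A. and Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.

Shrotriya, S. and Neykov, M. (2022). Adversarial sign-corrupted isotonic regression. arXiv:2207.07075.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhang, C.-H. (2002). Risk bounds in isotonic regression. *Ann. Statist.* 30.

# Appendix

## A Mathematical preliminaries

**Lemma 15 (Smooth functions of monotone vectors).** *Let $u,v$ be monotone vectors with entries in a compact interval $J$, and let $h\in C^2(J)$. Then*
$$\|h(u)-h(v)\|_*\le C\|u-v\|_*,$$
*where $C$ depends only on the length of $J$ and on bounds for $|h'|$ and $|h''|$.*

*Proof.* For any vectors $f$ and $e$, summation by parts gives
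$$\|fe\|_*\le\Big(\max_i|f_i|+\sum_i|f_{i+1}-f_i|\Big)\|e\|_*.$$
Take $e=u-v$. The choice $f=u-v$ gives $\|u-v\|^2\le C\|e\|_*$. The choice $f=h'(v)$ gives $\|h'(v)(u-v)\|_*\le C\|e\|_*$. These two bounds control the remainder and the linear term in the Taylor expansion of $h(u)-h(v)$. ∎

**Lemma 16 (The PAVA).** *Let the $Z_i\in[-1,1]$ be independent with nonincreasing means $a_i$, and let $\hat a$ be the nonincreasing least squares fit. Let $\tilde a$ be $\hat a$ clipped to any interval that contains all the $a_i$. Then*
$$\mathbf E\|\hat a-a\|^2\lesssim n^{-2/3},\qquad\|\tilde a-a\|_*\le4\|Z-a\|_*.$$

*Proof.* Consider independent centered errors of variance at most $\tau^2$ and a monotone mean of total variation $V_0$. Theorem 2.2(ii) of Zhang (2002) bounds the least squares risk by a universal multiple of $(\tau^2V_0/n)^{2/3}+\tau^2\log(en)/n$. This gives the first claim.

Let $\delta=\|Z-a\|_*$. The partial sums of $\hat a$ form the least concave majorant of those of $Z$, and the partial sums of $a$ are concave. Hence $\|\hat a-a\|_*\le\delta$, which is the lemma of Marshall (1970).

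Entries clipped from above form an initial interval. On it $0\le\hat a_i-\tilde a_i\le\hat a_i-a_i$, so their total change is at most $n\delta$. Likewise, entries clipped from below form a final interval, and their total change is at most $2n\delta$. ∎

**Lemma 17 (The truncated second moment).** *For $P\in\mathcal P_p$, $L\ge1$ and $|t|\le3V$,*
$$\Big|\frac{d^j}{dt^j}\big(F(t)-t^2\big)\Big|\lesssim L^{2-j-p}\quad(1\le j\le4),\qquad\mathbf E\,g_L(t+\varepsilon)^2\lesssim L^{4-p}.$$

*Proof.* The $j$-th derivative of $g_L(u)-u^2$ vanishes for $|u|\le L$. For $|u|>L$, it is $O(|u|)$ if $j=1$ and $O(L^{2-j})$ if $j\ge2$. In all cases it is $O(L^{2-j-p}|u|^p)$.

The derivatives of $g_L$ are bounded, so $F^{(j)}(t)=\mathbf Eg_L^{(j)}(t+\varepsilon)$. The first claim now follows from $\mathbf E\varepsilon=0$ and $\mathbf E|t+\varepsilon|^p\lesssim1$. The second follows from $g_L(u)^2\lesssim(|u|\wedge L)^4\le L^{4-p}|u|^p$. ∎

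## B Proofs of Section 2

### B.1 Proof of Lemma 6

We have $|e^{\mathrm iu}-1-\mathrm iu|\le2|u|^{p\wedge2}$. For $0\le t\le2s$, this gives
$$|\phi(t)-1|\le2(\sigma t)^{p\wedge2}\le\beta:=s\eta/4<0.1.$$
Hence $\rho\ge0.9$ and $|sc|\le\arcsin\beta\le2\beta$. Also $|A-\mathrm iB-1|\le\beta+2|sc|<\frac12$. This proves (1). The formulas for the means follow from $\mathbf E\cos(tT_i)=\operatorname{Re}(e^{\mathrm it\mu_i}\phi(t))$. ∎

### B.2 A four-point inequality

For $0\le u\le\rho$, define
$$H_\vartheta(u):=A\Big(\frac{2u^2}{\rho^2}-1\Big)+2B\,\frac u\rho\sqrt{1-\frac{u^2}{\rho^2}}.$$
Since $sY\subseteq(0,\pi/4]$, on $Y$ we have $b_\vartheta=H_\vartheta\circ a_\vartheta$ and $a_\vartheta\ge\frac14$. Moreover,
$$|a_\vartheta(t)-a_\vartheta(t')|\ge\lambda|t-t'|\quad(t,t'\in Y),\qquad\lambda:=\tfrac s2\sin(s\eta/2).\tag{4}$$

**Lemma 18.** *Let $\vartheta,\vartheta'\in\Theta$ with $A\ge\frac12$. Let $u_1,\dots,u_4\in[\frac14,\rho\wedge\rho']$ have pairwise distances at least $\gamma>0$. Then, with $C_\gamma$ depending only on $\gamma$,*
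$$|\rho-\rho'|\le C_\gamma\max_j|H_\vartheta(u_j)-H_{\vartheta'}(u_j)|.$$

*Proof.* Call the maximum $e$. Put $k=\rho^{-2}$, $k'=(\rho')^{-2}$ and $t=k'-k$. We may assume $t\ne0$. With $x=u^{-2}\in[1,16]$,
$$xH_\vartheta(u)=A(2k-x)+2B\sqrt k\sqrt{x-k}.$$
The substitution $z=\sqrt{x-k}+\sqrt{x-k'}$ makes both square roots rational:
$$\sqrt{x-k}=\frac{z+t/z}2,\qquad\sqrt{x-k'}=\frac{z-t/z}2,\qquad x=\frac{k+k'}2+\frac{z^2+t^2/z^2}4.$$
Writing $\alpha=(A'-A)/4$, we obtain
$$zx\big(H_\vartheta(u)-H_{\vartheta'}(u)\big)=\alpha\Big(z^3+\frac{t^2}z\Big)+Q(z),\tag{5}$$
where
$$Q(z)=\big(B\sqrt k-B'\sqrt{k'}\big)z^2+\big(2\alpha(k-3k')-2At\big)z+t\big(B\sqrt k+B'\sqrt{k'}\big).$$

We have $\sqrt{|t|}\le z\le8$, $dz/dx\ge\frac14$ and $|dx/du|\ge2$. The four points therefore give values $z_1<\dots<z_4$ with gaps at least $\gamma/2$. At each of them, (5) is at most $128e$ in absolute value.

Take the third divided difference of (5) at these values. This annihilates $Q$ and gives
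$$|\alpha|\,\Big|1-\frac{t^2}{z_1z_2z_3z_4}\Big|\le C_\gamma e.$$
Since $t^2\le z_1^4$, the second factor is at least $1-z_1/z_4\ge3\gamma/16$. Hence $|\alpha|\le C_\gamma e$.

Next, $z^3+t^2/z\le2z^3$ is bounded, so $|Q(z_j)|\le C_\gamma e$ for every $j$. By Lagrange interpolation, all coefficients of $Q$ are at most $C_\gamma e$ in absolute value. The linear coefficient gives $|At|\le C_\gamma e$. Finally, $A\ge\frac12$ and $|\rho-\rho'|\le|t|/2$. ∎

### B.3 Proof of Proposition 7

We prove (2) and (3) together. Let $\delta$ be the right side of the inequality in question. The left side is bounded, so we may assume that $\delta$ is below a small constant.

Put $u_*=\rho'\cos(s\eta/4)$. Then $u_*-a_i'\gtrsim1$ for all $i$. The first two derivatives of $H_{\vartheta'}$ are uniformly bounded on $[\frac14,u_*]$.

On the set $S=\{i:a_i>u_*\}$ we have $a_i-a_i'\gtrsim1$. In case (2), this gives $|S|\lesssim n\delta^2$. In case (3), $S$ is an initial interval, so $|S|\lesssim n\delta$. Let $I_1,\dots,I_4$ be the levels of $y$. Each $I_j':=I_j\setminus S$ therefore has at least $\Delta n/2$ elements, and is an interval in case (3).

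For $i\in I_j'$,
$$H_\vartheta(a_i)-H_{\vartheta'}(a_i)=(b_i-b_i')+\big(H_{\vartheta'}(a_i')-H_{\vartheta'}(a_i)\big).$$
The average of the right side over $I_j'$ is $O(\delta)$. In case (2), this follows from the Lipschitz bound and Cauchy–Schwarz. In case (3), it follows from Lemma 15 applied on $I_j'$.

By the intermediate value theorem, this average equals $H_\vartheta(u_j)-H_{\vartheta'}(u_j)$ for some $u_j$ between $\min_{I_j'}a$ and $\max_{I_j'}a$. The points $u_j$ lie in $[\frac14,\rho\wedge\rho']$, and are $\lambda\Delta$-separated by (4). Lemma 18 gives $|\rho-\rho'|\lesssim\delta$.

It follows that $\cos(sy)-\cos(sy')=a/\rho-a'/\rho'$ has size $O(\delta)$ in the relevant norm. The function $\arccos$ is smooth on $\cos(sY)$. Its Lipschitz bound gives (2), and Lemma 15 gives (3). ∎

## C Proofs of Section 3

### C.1 Proof of Theorem 8

Write $a=\mathbf EZ$, $b=\mathbf EZ'$ and
$$\zeta:=\|Z-a\|_*+\|Z'-b\|_*+n^{-1/2}.$$
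Doob's inequality gives $\mathbf E\zeta^2\lesssim1/n$.

The vector $\rho\cos(sy^\rho)$ is $\hat a$ clipped to $\rho\cos(sY)$. Lemmas 16 and 15 therefore give $\|y^\rho-y\|_*\lesssim\zeta$. Each $y^r$ is nondecreasing, and $y_i^r$ is a uniformly Lipschitz function of $(r,\hat a_i)$. So the grid point $r$ nearest to $\rho$ also satisfies $\|y^r-y\|_*\lesssim\zeta$.

By Lemma 15, the objective of Step II is $O(\zeta)$ at $(r,A,B)$. It is therefore $O(\zeta)$ at the minimizer. The triangle inequality and (3) yield
$$|\hat\rho-\rho|+\|\hat y-y\|_*\lesssim\zeta.\tag{6}$$
The same Lipschitz function maps $(\rho,a_i)$ to $y_i$. Hence $\|\hat y-y\|\lesssim\|\hat a-a\|+|\hat\rho-\rho|$, and Lemma 16 completes the proof. ∎

### C.2 Proof of Theorem 9

We first allow any $L\ge1$. Put
$$\omega:=\zeta+\|W-\mathbf EW\|_*+L^{-2-p}.$$
Doob's inequality and Lemma 17 give
$$\mathbf E\omega^2\lesssim L^{4-p}/n+L^{-4-2p}.\tag{7}$$

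Let $\pi_0$ be the cubic Taylor polynomial of $t\mapsto F(t-c)$ at zero. By Lemma 17, its nonconstant coefficients are bounded, and its error on $[-2V,2V]$ is $O(L^{-2-p})$. Since $\mathbf EW=F(y-c)$, (6) and Lemma 15 give $\|W-\pi_0(\hat y)\|_*\lesssim\omega$. Thus $Q:=\hat\pi-\pi_0$ satisfies $\|Q(\hat y)\|_*\lesssim\omega$.

Let $|Q|$ be the largest absolute coefficient of $Q$. The averages of $Q(y)$ over the four levels are values of $Q$ at four $\Delta$-separated points of $Y$. Lagrange interpolation, followed by Lemma 15 and (6), gives
$$|Q|\lesssim\|Q(y)\|_*\lesssim\omega+|Q|\zeta.$$
Hence there is a constant $\zeta_0>0$ such that $|Q|\lesssim\omega$ whenever $\zeta\le\zeta_0$. This event has probability $1-O(1/n)$, and on it
$$|\hat\pi'(0)-F'(-c)|+\sup_{|t|\le2V}|\hat\pi(t)-F(t-c)|\lesssim\omega.\tag{8}$$

Since $F'(-c)=-2c+O(L^{1-p})$, on this event $|\hat c-c|\lesssim\omega+L^{1-p}$. Off the event, clipping bounds the loss by $V^2$. By Theorem 8 and (7),
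$$\mathbf E\|\hat\mu-\mu\|^2\lesssim n^{-2/3}+L^{4-p}/n+L^{2-2p}.$$
Substituting $L=n^{1/(p+2)}$ finishes the proof. ∎

### C.3 Proof of Theorem 10

**A net.** Let $\tau_0=100/\lambda$, with $\lambda$ as in (4), and put
$$\delta^2:=8\mathfrak G(K,\tau_0)+n^{-1}\log n.$$
Let $N$ be a maximal subset of $K$ with pairwise distances greater than $\delta$.

In the Gaussian model, some estimator has risk at most $\delta^2/8$. By Markov's inequality, rounding it to $N$ identifies each member of $N$ with probability at least $\frac12$. Consider $M$ points of $N$ forming a set of diameter at most $r$. Fano's inequality gives $\frac12\log M\le nr^2/(2\tau_0^2)+\log2$, that is,
$$M\le4\exp(nr^2/\tau_0^2).\tag{9}$$

**Estimating $y$.** Draw independent Bernoulli$(\frac12)$ variables $\beta_i$, and put $X_i=2\beta_i(Z_i,Z_i')\in[-2,2]^2$. The mean of $X$ is $f^*=(a_\vartheta(y),b_\vartheta(y))$. We give pairs of vectors the norm $(\|a\|^2+\|b\|^2)^{1/2}$.

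Consider the candidates
$$\big(a_{\vartheta'}(\nu+c'),\ b_{\vartheta'}(\nu+c')\big),\qquad\nu\in N,$$
where $(\vartheta',c')$ ranges over a grid of mesh $n^{-1/2}$ in $\Theta\times[-\eta/2,\eta/2]$. The grid has $O(n^2)$ points. Some candidate $f_0$ satisfies $\|f_0-f^*\|\le C_1\delta$. Let $\hat f$ be a candidate nearest to $X$, and let $\hat y$ be its vector $\nu+c'$.

Fix a candidate $f$ with $\|f-f_0\|\ge4C_1\delta$. If $f$ is at least as close to $X$ as $f_0$ is, then
$$\langle X-f^*,f-f_0\rangle\ge\tfrac14\|f-f_0\|^2.$$
By Hoeffding's inequality, this has probability at most $\exp(-n\|f-f_0\|^2/256)$.

Now fix a grid point. By (4), the vectors $\nu$ whose candidates lie within $2r$ of $f_0$ form a set of diameter at most $4r/\lambda$. By (9), there are at most $4e^{nr^2/512}$ of them. Hence, for $r\ge4C_1\delta$,
$$\Pr\big(r\le\|\hat f-f_0\|<2r\big)\lesssim n^2e^{-nr^2/512}.$$
Sum over dyadic $r$ above a large multiple of $\delta$, using $n\delta^2\ge\log n$. This gives $\mathbf E\|\hat f-f^*\|^2\lesssim\delta^2$. By (2), $\mathbf E\|\hat y-y\|^2\lesssim\delta^2$.

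**Estimating $c$.** Let $J=\{i:\beta_i=0\}$. Let $e_i$ be $\hat y_i$ minus the average of $\hat y$ over $J$, and let $S=\sum_{i\in J}e_i^2$. With $L=n^{1/(p+2)}$, define
$$\hat c:=-\frac1{2S}\sum_{i\in J}e_i\big(W_i-\hat y_i^2\big),$$
or $\hat c=0$ if $S=0$. Return $\hat y-\hat c$, clipped to $[\eta,V]$.

Condition on $\beta$ and $(T_i)_{i\notin J}$. This fixes $\hat y$, and leaves $(W_i)_{i\in J}$ independent with their original laws.

Let $\mathcal E$ be the event that $J$ contains at least $\Delta n/4$ indices from each level, and that $\|\hat y-y\|$ is below a sufficiently small constant. By the inequalities of Hoeffding and Markov, $\Pr(\mathcal E^c)\lesssim\delta^2$. On $\mathcal E$ we have $S\gtrsim n$. By Lemma 17, the conditional mean of $W_i-\hat y_i^2$ for $i\in J$ is
$$F(0)+c^2-2c\hat y_i+O\big(|\hat y_i-y_i|+L^{1-p}\big).$$
Since $\sum_Je_i=0$ and $\sum_Je_i\hat y_i=S$, Cauchy–Schwarz shows that on $\mathcal E$ the conditional bias of $\hat c$ is $O(\|\hat y-y\|+L^{1-p})$. Its conditional variance is $O(L^{4-p}/n)$. The loss is bounded on $\mathcal E^c$, so taking expectations proves the bound.

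Averaging the estimator over $\beta$ removes the randomization without increasing the risk. ∎

### C.4 Proof of Theorem 11

For the present choice of $L$,
$$L^{4-p}=n\kappa^2,\qquad L^{1-p}=\sqrt\kappa,\qquad L^{-2-p}\le\kappa,\qquad n^{-1/2}\le\kappa.$$

By Lemma 17, for large $n$ the function $F$ is strictly convex on $[-3V,3V]$. Its minimizer $t_*$ there satisfies $|t_*|\lesssim\sqrt\kappa$. Put $v=F(t_*)$ and $\theta_i=F(\mu_i)-v\ge0$. The sequence $\theta$ is first nonincreasing and then nondecreasing. Since $F''=2+O(L^{-p})$,
$$\big|\sqrt{\theta_i}-|\mu_i|\big|\lesssim\sqrt\kappa.\tag{10}$$

**The staircase.** Let $\mathcal E_0$ be the event that every block average of $W$ is within $d$ of the corresponding average of $F(0)+\mu^2$. There are $O(1)$ blocks. Lemma 17 and Chebyshev's inequality give $\Pr(\mathcal E_0^c)\lesssim\kappa^2$.

On at least half of the fifth level, $\mu$ is either nonnegative or nonpositive. Take that part together with the four levels beyond it on the same side. This gives five intervals, each of length at least $\Delta n/2$, with $\mu^2$ increasing by at least $\Delta^2=5d$ from each to the next. Each contains three consecutive blocks. A staircase therefore exists on $\mathcal E_0$.

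Call a list of five triples *valid* if it satisfies the staircase condition with $\mu^2$ in place of $W$ and $d$ in place of $3d$. Validity is deterministic, and on $\mathcal E_0$ every staircase is valid.

Consider a valid list running from left to right. The first block of its second triple contains an index $i$ with $\mu_i^2\ge\mu_{i'}^2+d$ for some $i'<i$. Monotonicity forces $\mu_i\ge\sqrt d$. From $i$ onward, $\mu^2$ is therefore nondecreasing.

Now take two successive triples among the last four. On the middle block of the earlier triple, $\mu^2$ is at most its average on that triple's last block. On the middle block of the later triple, $\mu^2$ is at least its average on that triple's first block. The values of $\mu$ on the two middle blocks thus differ by at least $d/(2V)$.

The concatenated signal is consequently nondecreasing, lies in $[\sqrt d,V]$, and has length of order $n$. It has four levels, with $\Delta$ replaced by $\min(\frac14,\frac d{2V})$. For a list running from right to left, the same holds after replacing $(\mu,\varepsilon)$ by $(-\mu,-\varepsilon)$. This replacement changes neither $T$ nor $v$.

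We may now apply (7) and (8) to each of the $O(1)$ valid lists. In each case $|c|\le V/2$ and $|t_*|\le V/2$, so the minimum of $F(t-c)$ over $|t|\le V$ is $v$. Summing over the lists gives an event $\mathcal E\subseteq\mathcal E_0$ with
$$\Pr(\mathcal E^c)\lesssim\kappa,\qquad\mathbf E\big[|\hat v-v|\mathbf 1_{\mathcal E}\big]\lesssim\kappa.\tag{11}$$

**The envelope.** For a dyadic interval $I$ of length $l$, let $m_I$ be the average of $\mathbf EW_i=v+\theta_i$ over $I$. Write $\hat m_I-m_I=\kappa\sqrt{n/l}\,X_I$, where
$$X_I=\sum_{i\in I}\frac{(W_i\wedge\kappa\sqrt{nl})-\mathbf EW_i}{\kappa\sqrt{nl}}.$$
We have $\mathbf EW_i^2\lesssim n\kappa^2$ and $0\le W-W\wedge x\le W^2/x$ for $x>0$. Hence $|\mathbf EX_I|\lesssim1$.

After centering, the summands of $X_I$ are independent, bounded by one, and have total variance $O(1)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbf Ee^{|X_I|}\lesssim1$. In particular, $\mathbf E(|X_I|-x)_+\lesssim e^{-x}$. Thus
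$$D:=\max_I\big(|\hat m_I-m_I|-w(|I|)\big)_+$$
satisfies
$$\mathbf ED\lesssim\sum_{l\le n\text{ dyadic}}\frac nl\cdot\kappa\sqrt{\frac nl}\cdot\Big(\frac ln\Big)^3\lesssim\kappa.\tag{12}$$

On at least one side of any index $i$, all entries of $\theta$ are at least $\theta_i$. Hence $U_i\ge v+\theta_i-D$.

For an upper bound, let $j\ge1$ and consider the set $\{i:(j-1)^2\kappa\le\theta_i<j^2\kappa\}$. It is a union of at most two intervals, which we call the cells of index $j$. For $i$ in such a cell, let $l_i$ be one plus its distance to the nearer endpoint. On each side of $i$, counting $i$ itself, the cell contains a dyadic interval of length between $l_i/4$ and $l_i$. Hence
$$U_i\le v+j^2\kappa+Cw(l_i)+D.$$
Taking square roots in the two bounds gives
$$\Big(\sqrt{(U_i-\hat v)_+}-\sqrt{\theta_i}\Big)^2\lesssim D+|\hat v-v|+\kappa+\min\Big\{w(l_i),\frac{w(l_i)^2}{j^2\kappa}\Big\}.$$

The last term is at most $w(l_i)^{7/4}(j^2\kappa)^{-3/4}$. Each value of $l_i$ occurs at most twice in a cell, and
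$$\sum_{l=1}^nw(l)^{7/4}\lesssim n\kappa^{7/4}\int_0^1x^{-7/8}\log^{7/4}(e/x)\,dx\lesssim n\kappa^{7/4}.$$
So the last term sums to $O(n\kappa j^{-3/2})$ over the cells of index $j$, and to $O(n\kappa)$ over all cells.

Combine this with (10), (11) and (12) on $\mathcal E$, and bound the loss by $V^2$ on $\mathcal E^c$. This proves the theorem. ∎

## D Proofs of Section 4

### D.1 Proofs of Proposition 12 and Theorem 5

We let the adversary output $T$. We use the two-point method and Assouad's lemma (Tsybakov, 2009, Theorems 2.2 and 2.12). In particular, two models at bounded Kullback–Leibler divergence force a risk at least a constant multiple of the squared distance between their targets.

Let $G$ be standard normal and $L\ge1$. Let $X$ equal $L(1+G)$ with probability $\gamma L^{-p}$, and zero otherwise. Its mean is $h:=\gamma L^{1-p}$, and
$$\mathbf E|X-h|^p\le2^p\gamma\,\mathbf E|1+G|^p.$$
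For a small constant $\gamma\in(0,1)$, the laws of $\pm(X-h)$ therefore belong to $\mathcal P_p$.

The variables $|X+t|$ and $|X-t|$ agree when $X=0$. Convexity of the divergence and the data processing inequality give
$$\mathrm{KL}\big(|X+t|,\,|X-t|\big)\le\gamma L^{-p}\,\mathrm{KL}\big(\mathcal N(L+t,L^2),\mathcal N(L-t,L^2)\big)=2\gamma t^2L^{-p-2}.\tag{13}$$

**(a)** Take $L=n^{1/(p+2)}$. Compare signal $\mu^0+h\mathbf 1$ and noise $X-h$ with signal $\mu^0-h\mathbf 1$ and noise $h-X$. Both signals lie in $K$ for large $n$. The observations are distributed as $|X+\mu_i^0|$ and $|X-\mu_i^0|$, respectively. By (13), the total divergence is at most $2\gamma V^2$. Hence the risk is $\gtrsim h^2\asymp n^{-2(p-1)/(p+2)}$.

**(b)** Take $L=n^{1/(3p)}$, and use the noise $X-h$ in both models. End both signals with nine blocks of length $\lceil\Delta n\rceil$, at heights $\Delta,2\Delta,\dots,9\Delta$. At least $n/2$ coordinates precede these blocks. Set them all to $0$ in one signal and to $2h$ in the other.

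Both signals lie in $\mathcal M_\pm$ for large $n$. Where they differ, the observations are distributed as $|X-h|$ and $|X+h|$. By (13), the total divergence is at most $2\gamma^3nL^{-3p}=2\gamma^3$. Hence the risk is $\gtrsim h^2\asymp n^{-2(p-1)/(3p)}$.

**(c)** These two constructions are standard. Let the noise be $\mathcal N(0,\tau^2)$, and allow constants to depend on $\tau$.

For $\mathcal M_\pm$, use the signals of (b) with $n^{-1/4}$ in place of $2h$. Where they differ, each observation has $\chi^2$-divergence $\cosh(n^{-1/2}/\tau^2)-1=O(1/n)$. This gives the bound $n^{-1/2}$, as in the overfitted mixtures of Chen (1995).

For $\mathcal M_\eta$, start with four blocks of length $\lceil\Delta n\rceil$ at heights $\eta+\Delta,\dots,\eta+4\Delta$. Extend the last height to the end, and call this signal $\mu^0$. Let $m=\lceil n^{1/3}\rceil$, and take $m$ consecutive blocks of length $\lfloor n/(2m)\rfloor$ at the end of $[n]$. Raise the $j$-th of them by $\Delta(j-1+e_j)/m$, where $e\in\{0,1\}^m$.

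All these signals lie in $\mathcal M_\eta$. Changing one bit costs divergence $O(n/m^3)=O(1)$ and squared distance of order $m^{-3}$. Assouad's lemma gives the bound $m^{-2}\asymp n^{-2/3}$.

Finally, this $\mu^0$ shows that $\mathcal M_\eta$ allows shifts. Theorem 5 follows from (a)–(c) and Theorems 9 and 11. ∎

### D.2 Proof of Corollary 13

For star-shaped $K$ and $r\ge1$,
$$\mathfrak G(K,\tau)\le\mathfrak G(K,r\tau)\le r^2\,\mathfrak G(K,\tau).$$
The first inequality follows by adding noise. For the second, shrink the observation toward a star center by the factor $r$, estimate its mean, which still lies in $K$, and expand again.

The upper bound now follows from Theorem 10, because $2(p-1)/(p+2)<1$. For the lower bound, $\mathcal P_p$ contains a nondegenerate Gaussian law, and the adversary may leave the signs unchanged. So $\mathfrak R(K)\gtrsim\mathfrak G(K,1)$. Proposition 12(a) supplies the other term. ∎

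### D.3 Proof of Theorem 14

**(a)** Choose $\eta,V,\Delta$ so that both signals lie in $[\eta,V]^n$ and $\mu$ has four levels. Let $\phi,\psi$ be the characteristic functions of $P,P'$. Both equal $1+o(u)$ as $u\to0$. Hence both laws satisfy (1) for all small $s$, and their shifts $c(s),c'(s)$ tend to zero.

The right side of (2) vanishes, so $\mu+c(s)=\mu'+c'(s)$. Letting $s\to0$ gives $\mu=\mu'$.

Now $\operatorname{Re}\big(e^{\mathrm iu\mu_j}(\phi(u)-\psi(u))\big)=0$ for all $u$ and $j$. Take $\mu_j\ne\mu_k$. Then $\phi(u)=\psi(u)$ whenever $\sin(u(\mu_j-\mu_k))\ne0$, and hence for all $u$ by continuity.

**(b)** Choose $0<x_1<x_2<x_3$ containing the values of $\mu$, and put $x_j'=\sqrt{x_j^2+t}$. Sums below run over the three cyclic permutations $(j,k,l)$ of $(1,2,3)$. Define
$$\Lambda_{x,x'}:=\sum x_j(x_k'-x_l'),\qquad\Phi_{x,x'}(u):=\mathrm i\sum e^{-\mathrm iux_j}\sin\big(u(x_k'-x_l')\big).$$
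The points $(x_j,x_j')$ lie on a strictly convex curve, so they are not collinear. Therefore $\Lambda_{x,x'}=-\Lambda_{x',x}\ne0$.

The function $\Phi_{x,x'}$ is the Fourier transform of a real signed measure with finite support, and $\Phi_{x,x'}(u)=\Lambda_{x,x'}u^2+O(u^3)$. This measure has zero mass and zero first moment. It is thus the second derivative of a compactly supported, continuous, piecewise linear function. It follows that
$$\Phi_{x,x'}(u)\big/\big(\Lambda_{x,x'}u^2\big)$$
is the Fourier transform of a real, compactly supported function $f$ with integral one. Define $\tilde f$ in the same way, with $x$ and $x'$ exchanged.

Direct computation gives
$$\operatorname{Re}\big(e^{\mathrm iux_1}\Phi_{x,x'}(u)\big)=\sin\big(u(x_2-x_1)\big)\sin\big(u(x_3'-x_1')\big)-\sin\big(u(x_3-x_1)\big)\sin\big(u(x_2'-x_1')\big).$$
This changes sign when $x$ and $x'$ are exchanged, as does $\Lambda$. The same holds at the other two indices by cyclic symmetry. Hence, for all $u$ and $j$,
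$$\int\cos\big(u(x_j+z)\big)f(z)\,dz=\int\cos\big(u(x_j'+z)\big)\tilde f(z)\,dz.\tag{14}$$

To obtain probability densities, convolve both functions with the Laplace density $k_r(z)=e^{-|z|/r}/(2r)$. Its Fourier transform is real, so (14) is preserved. As $r\to\infty$, we have $k_r(z-z')/k_r(z)\to1$, uniformly over $z\in\mathbb R$ and $z'$ in a compact set. For large $r$, both convolutions therefore lie between $k_r/2$ and $2k_r$.

Let $P,P'$ be the resulting laws. They have exponential tails. Cosine moments determine the law of an absolute value, so $|x_j+\varepsilon|$ under $P$ and $|x_j'+\varepsilon|$ under $P'$ have the same law.

It remains to check that the means $m,m'$ of $P,P'$ vanish. Equate the second moments of these absolute values and use $(x_j')^2-x_j^2=t$. This shows that $mx_j-m'x_j'$ does not depend on $j$. Since the three points are not collinear, $m=m'=0$. ∎
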